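\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title{The optimal convergence radius of Newton's method for generalized equations with a prescribed monotone operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Newton's method for $F(x)+T(x)\ni 0$ in a Hilbert space, with $T$ maximal monotone. The convergence radius known under a majorant condition owes its optimality to an example with $T=0$. We find how the radius depends on $T$. Apart from a borderline case, we determine for each $T$ and each linearization of $F$ the largest ball in which the errors of feasible iterates always decrease to zero. We also give a radius that depends only on the majorant and the shape of $\dom T$, and prove its optimality for variational inequalities by constructing Newton cycles. In finite dimensions it exceeds the classical radius $\rho$ unless the solution is the midpoint of a feasible segment of length $2\rho$. The derivative at the solution may be singular. We also obtain the exact radius under combined Lipschitz and center-Lipschitz conditions, which improves the earlier radii even for $T=0$.
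\end{abstract}

\section{Introduction}\label{sec:int}
Let $H$ be a real Hilbert space, $F$ a continuously differentiable map from an open subset of $H$ to $H$, and $T:H\rightrightarrows H$ a maximal monotone operator. We are concerned with the generalized equation
\begin{equation}\label{eq:ge}
F(x)+T(x)\ni 0 .
\end{equation}
For $T=0$ this is a nonlinear equation. When $T=N_D$ is the normal cone map of a closed convex set $D$, it is the variational inequality over $D$, which is a complementarity problem if $D$ is a cone. Newton's method for \eqref{eq:ge}, due to Josephy \cite{Josephy}, is
\begin{equation}\label{eq:newton}
F(x_k)+F'(x_k)(x_{k+1}-x_k)+T(x_{k+1})\ni 0,\qquad k=0,1,\ldots.
\end{equation}

For equations whose normalized derivative is $K$-Lipschitz, the optimal convergence radius about a solution $x^*$ is $2/(3K)$ \cite{Traub}. Wang \cite{Wang} and Ferreira \cite{Ferreira} extended this to a general majorant function $f$, for which the radius is the positive root $\rho$ of $f(t)=2tf'(t)$. Silva \cite[Theorem~4]{Silva} obtained the same radius for \eqref{eq:newton} when $F'(x^*)$ is positive and invertible and $f'$ is convex. Ferreira and Silva \cite{FS} treated strongly regular problems in Banach spaces without convexity of $f'$. Their radius is at most $\rho$ and depends on the neighborhoods of strong regularity. Argyros and George \cite{AG} revisited the monotone case with finer majorants on restricted domains. The prototype of such refinements is the radius $2/(2L_0+L)$ of \cite{Argyros}, where $L$ and $L_0$ are Lipschitz and center-Lipschitz constants. Qualitative results under semistability or strong subregularity are given in \cite{Bonnans,CDK}.

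The optimality statements in \cite{Silva,FS} rest on a scalar equation for which Newton's method alternates between $x^*+\rho$ and $x^*-\rho$. A given operator $T$ may forbid this cycle, so these statements do not give the best radius for that operator. Our aim is to find it. Under the hypotheses of \cite{Silva}, the starting point is the inequality
\begin{equation}\label{eq:key}
\|x_{k+1}-x^*\|\le\int_0^t\|x_{k+1}-x^*-su\|\,f''(s)\,ds,\qquad x_k=x^*+tu,\quad \|u\|=1 .
\end{equation}
The triangle inequality turns \eqref{eq:key} into the usual estimate, but it discards the angle between consecutive errors, which $T$ restricts. The main work is to prove that \eqref{eq:key} is sharp at every angle, with a single map that is nearly extremal on two rays at once. We do this for majorants of two variables, which can carry several conditions simultaneously. Regarding the worst Newton step as an extremal problem for a curve is an idea that Hildebrand \cite{Hildebrand} used for self-concordant minimization, and our cycles generalize the scalar one of \cite[Lemma~2.15]{Ferreira}.

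Section~\ref{sec:pre} collects notation and standard facts. The main theorem is stated in Section~\ref{sec:main}, the estimates and the extremal construction occupy Section~\ref{sec:basic}, and the proof is completed in Section~\ref{sec:proof}. Section~\ref{sec:special} gives explicit radii and compares them with the earlier ones.

\section{Preliminaries}\label{sec:pre}
We write $B(x,t)$ and $B[x,t]$ for open and closed balls, and $a\otimes b$ for the operator $h\mapsto\langle b,h\rangle a$. The supremum of the empty set is taken to be $0$. A \emph{Newton iterate} of $x$ is any $y$ with $0\in F(x)+F'(x)(y-x)+T(y)$, and a \emph{Newton sequence} is any sequence satisfying \eqref{eq:newton}. The following facts are in \cite[Chapters~20--25]{BC}.

\begin{lemma}\label{le:mon}
Normal cone maps of nonempty closed convex sets, and continuous monotone affine maps, are maximal monotone. If $M:H\rightrightarrows H$ is maximal monotone, then:
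\begin{enumerate}
\item the closure of $\dom M$ is convex, and $(I+M)^{-1}$ is a nonexpansive map defined on $H$;
\item $M+M_1$ is maximal monotone if $M_1$ is maximal monotone and $\dom M$ meets the interior of $\dom M_1$;
\item $M$ is surjective if it is strongly monotone or has bounded domain.
\end{enumerate}
\end{lemma}

\begin{definition}
Let $0<R\le\infty$. A majorant is a continuous function $\omega(s,t)\ge0$, defined for $0\le s\le t<R$, such that
\begin{itemize}
\item[{\bf h1)}] $\omega(s,s)=0$ and $\omega(s,\cdot)$ is nondecreasing, for every $s$.
\end{itemize}
For the optimality statements only, we shall also require
\begin{itemize}
\item[{\bf h2)}] $\omega(\xi s,\xi t)\le\omega(s,t)$ for $\xi\in[0,1]$, and $\omega(0,t)\le\omega(0,s)+\omega(s,t)$.
\end{itemize}
\end{definition}

The basic example is $\omega(s,t)=f'(t)-f'(s)$. A \emph{curve} will be a continuous map $p$ from $[0,R)$ or $[0,\infty)$ to a normed space, with $p(0)=0$. We use the seminorm, possibly infinite,
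$$
[p]:=\inf\{c\ge0:\ \|p(t)-p(s)\|\le c\,\omega(s,t)\ \text{ for all } 0\le s\le t<R\}.
$$
For a curve $p$ in $H$, a unit vector $u$, $0<t<R$ and $b\in H$, put
\begin{equation}\label{eq:Lambda}
J_p(tu,b):=\int_0^t\langle p(s),u\rangle\,ds+\langle p(t),b-tu\rangle,\qquad
\Lambda(tu,b):=\sup_{[p]\le1}J_p(tu,b).
\end{equation}
In the basic example $\Lambda$ is the integral in \eqref{eq:key}; see Proposition~\ref{pr:Lambda}. The counterparts of the classical constants and of the scalar Newton map are
$$
\nu:=\sup\{t\in(0,R):\omega(0,t)<1\},\qquad e(t):=\int_0^t\omega(s,t)\,ds,\qquad n(t):=\frac{e(t)}{1-\omega(0,t)}\quad(t<\nu),
$$
$$
\rho:=\sup\{t\in(0,\nu):\ n(s)<s\ \text{ for all } s\in(0,t]\}.
$$

\section{Local analysis of Newton's method}\label{sec:main}
The main result provides two radii. The first, $r$, uses the whole linearized problem at $x^*$. The second, $\rho_D$, uses only the domain of $T$.

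\begin{theorem}\label{th:main}
Let $T:H\rightrightarrows H$ be maximal monotone and let $D$ be the closure of $\dom T$. Let $F:B(x^*,R)\to H$ be continuously differentiable, with $0\in F(x^*)+T(x^*)$, and put $G(y):=F(x^*)+F'(x^*)(y-x^*)+T(y)$. Suppose that, for some $\mu>0$ and some majorant $\omega$,
\begin{align}
\dist(0,G(y))&\ge\mu\|y-x^*\|, && y\in\dom T,\label{eq:A}\\
\|F'(x^*+tu)-F'(x^*+su)\|&\le\mu\,\omega(s,t), && \|u\|=1,\quad 0\le s\le t<R.\label{eq:B}
\end{align}
For $0<t<R$ define
\begin{align*}
\Phi(t)&:=\sup\left\{\frac{\mu\Lambda(x-x^*,y-x^*)}{\dist(0,G(y))}:\ x\in D,\ y\in\dom T,\ 0<\|x-x^*\|\le\min\{t,\|y-x^*\|\}\right\},\\
\Psi(t)&:=\sup\left\{\frac{\Lambda(x-x^*,y-x^*)}{\|x-x^*\|}:\ x,y\in D,\ 0<\|x-x^*\|=\|y-x^*\|\le t\right\},
\end{align*}
and let $r:=\sup\{t\in(0,R):\Phi(t)<1\}$ and $\rho_D:=\sup\{t\in(0,\nu):\Psi(t)<1\}$. Then
$$0<\rho\le\rho_D\le r,$$
and the following statements hold.
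\begin{itemize}
\item[(i)] Every Newton iterate of a point $x\in D\cap B(x^*,r)$, $x\ne x^*$, lies in $D$ and is strictly closer to $x^*$ than $x$ is. Every Newton sequence starting in $D\cap B(x^*,r)$ converges to $x^*$, and \eqref{eq:ge} has no other solution in $B(x^*,r)$.
\item[(ii)] Every Newton iterate $y$ of a point $x\in B(x^*,\nu)$ satisfies $\|y-x^*\|\le n(\|x-x^*\|)$. The convergence in (i) is superlinear, and it is quadratic if $\omega(s,t)=O(t)$ as $t\to0$. It also holds for every $x_0\in B(x^*,\nu)$, in $D$ or not, with $n(\|x_0-x^*\|)<r$.
\item[(iii)] If $\langle F'(x^*)h,h\rangle\ge\mu\|h\|^2$ for all $h$, then \eqref{eq:A} holds automatically and each $x\in B(x^*,\nu)$ has exactly one Newton iterate. If we assume only that $\langle w,y-x^*\rangle\ge0$ whenever $w\in G(y)$, then $x\in D\cap B(x^*,r)$ has a Newton iterate provided that $\dim H<\infty$ or $F'(x)$ is monotone.
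\end{itemize}
Suppose, in addition, that {\bf h2} holds, and let $0<t<R$.
\begin{itemize}
\item[(iv)] If $\Phi(t)>1$, there is a $C^1$ map $\tilde F:H\to H$ satisfying \eqref{eq:B}, with the same value and derivative at $x^*$ as $F$, for which some $x\in D$ with $0<\|x-x^*\|\le t$ has a Newton iterate $y$ for $\tilde F+T$ with $\|y-x^*\|\ge\|x-x^*\|$.
\item[(v)] Suppose that $\Psi(t)>1$, or that $D$ contains a half-line and $\omega(0,t)>1$. Then there is a $C^1$ map $\tilde F:H\to H$ satisfying \eqref{eq:B}, with $\tilde F(x^*)=0$ and $\tilde F'(x^*)=\mu I$, such that a Newton sequence for $\tilde F+N_D$ starts in $D\cap B[x^*,t]$ and does not converge to $x^*$. If $t<\nu$, it is a cycle of period two.
\end{itemize}
\end{theorem}

\begin{remark}\label{re:silva}
Under the hypotheses of \cite[Theorem~4]{Silva}, take for $R$ the constant $\kappa$ of that theorem, $\mu=1/\|F'(x^*)^{-1}\|$ and $\omega(s,t)=f'(t)-f'(s)$. Then \eqref{eq:B} is the majorant condition used there, and the first case of (iii) applies by \cite[Lemma~2]{Silva}. Moreover $n(t)=|t-f(t)/f'(t)|$, and $\rho$ is the radius obtained there. Since $n(t)/t^2$ is increasing \cite[Proposition~5]{Silva}, the error bounds of that theorem follow from (ii).
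\end{remark}

\begin{remark}\label{re:opt}
The functions $\Phi$, $\Psi$ and $\omega(0,\cdot)$ are nondecreasing. Suppose that {\bf h2} holds and none of them equals $1$ on an interval. Then (iv) says that, for the given $T$, $F(x^*)$ and $F'(x^*)$, no radius in $(r,R]$ makes (i) true for all $F$ satisfying \eqref{eq:B}. Statement (v) says that $\rho_D$ is the optimal radius even for mere convergence, for variational inequalities over $D$ with starting point in $D$, whenever $\rho_D<\nu$ or $D$ contains a half-line. We do not claim that $r$ is always optimal for mere convergence.

Replacing $\omega$ by $c\,\omega$ multiplies the three functions by $c$. Hence the excluded borderline case occurs for at most countably many $c$. When it occurs, the counterexamples exist with $(1+\varepsilon)\omega$ in place of $\omega$, for every $\varepsilon>0$.
\end{remark}

{\it For the rest of this section the hypotheses of Theorem~\ref{th:main} are in force, and we translate so that $x^*=0$.} Thus $D$ is a closed convex set containing $0$.

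\subsection{Basic results}\label{sec:basic}
We begin with the properties of $\Lambda$.

\begin{proposition}\label{pr:Lambda}
Let $\|u\|=1$, $0<s\le t<R$ and $b,b'\in H$. Then
\begin{align}
\Lambda(tu,b)&\le e(t)+\omega(0,t)\|b\|,\label{eq:L1}\\
\Lambda(tu,b)&\le\Lambda(tu,b')+\omega(0,t)\|b-b'\|,\label{eq:L2}\\
\Lambda(tu,b)&\le\Lambda(su,b)+(\|b\|+2t)\,\omega(s,t).\label{eq:L3}
\end{align}
If $\omega(s,t)=f'(t)-f'(s)$ with $f$ of class $C^2$, then $\Lambda(tu,b)=\int_0^t\|b-\xi u\|f''(\xi)\,d\xi$.
\end{proposition}
\begin{proof}
Let $[p]\le1$. The identity $J_p(tu,b)=\langle p(t),b\rangle-\int_0^t\langle p(t)-p(\xi),u\rangle\,d\xi$ gives \eqref{eq:L1} and \eqref{eq:L2}. Inequality \eqref{eq:L3} follows from {\bf h1} and
\begin{equation}\label{eq:Jdiff}
J_p(tu,b)-J_p(su,b)=\int_s^t\langle p(\xi)-p(s),u\rangle\,d\xi+\langle p(t)-p(s),b-tu\rangle .
\end{equation}
In the last statement, $[p]\le1$ means that $p$ is locally Lipschitz with $\|p'\|\le f''$ almost everywhere. Integration by parts gives $J_p(tu,b)=\int_0^t\langle p'(\xi),b-\xi u\rangle\,d\xi$. This is largest when $p'(\xi)=f''(\xi)(b-\xi u)/\|b-\xi u\|$ almost everywhere.
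\end{proof}

Next we compare the three radii.

\begin{proposition}\label{pr:radii}
We have $0<\rho\le\rho_D\le r$, and $n(t)/t\to0$ as $t\to0$.
\end{proposition}
\begin{proof}
The function $m(s):=\omega(0,s)+\int_0^1\omega(\xi s,s)\,d\xi$ is continuous on $[0,R)$ and vanishes at $0$. For $s>0$ it equals $\omega(0,s)+e(s)/s$. Hence $n(t)/t\to0$ and $\rho>0$. For $0<s<\nu$, the inequality $n(s)<s$ is equivalent to $m(s)<1$. So if $t<\rho$, then \eqref{eq:L1} gives $\Psi(t)\le\max_{[0,t]}m<1$. This proves $\rho\le\rho_D$.

Let $x,y$ be as in the definition of $\Phi(t)$, and put $s=\|x\|$. The point $sy/\|y\|$ lies in $D$, so \eqref{eq:L2} yields
$$\Lambda(x,y)\le s\Psi(t)+(\|y\|-s)\,\omega(0,t).$$
By \eqref{eq:A}, $\Phi(t)\le\max\{\Psi(t),\omega(0,t)\}$. Therefore $\rho_D\le r$.
\end{proof}

The next lemma links $\Lambda$ to the method. Put
$$
P(z):=F(z)-F(0)-F'(0)z,\qquad E(x,y):=P(x)+P'(x)(y-x),
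$$
so that
\begin{equation}\label{eq:split}
F(x)+F'(x)(y-x)+T(y)=G(y)+E(x,y).
\end{equation}

\begin{lemma}\label{le:step}
If $0<\|x\|<R$, then $\|E(x,y)\|\le\mu\Lambda(x,y)$ for all $y\in H$, and every Newton iterate $y$ of $x$ satisfies
\begin{equation}\label{eq:step}
\mu\|y\|\le\dist(0,G(y))\le\mu\Lambda(x,y).
\end{equation}
The only Newton iterate of $0$ is $0$.
\end{lemma}
\begin{proof}
Let $u=x/\|x\|$ and let $h$ be a unit vector. By \eqref{eq:B}, the curve $p(s)=\mu^{-1}P'(su)^*h$ has $[p]\le1$. Since $P(x)=\int_0^{\|x\|}P'(su)u\,ds$, we have $\langle E(x,y),h\rangle=\mu J_p(x,y)\le\mu\Lambda(x,y)$. This proves the first claim. The others follow from \eqref{eq:split}, \eqref{eq:A} and $E(0,y)=0$.
\end{proof}

The same bound shows that the subproblems can be solved.

\begin{lemma}\label{le:exist}
Statement (iii) of Theorem~\ref{th:main} holds.
\end{lemma}
\begin{proof}
Write $\ell(y)=F(x)+F'(x)(y-x)$. For the first case we argue as in \cite{Uko,Silva}. The operator $G$ is strongly monotone with constant $\mu$ and $0\in G(0)$, which gives \eqref{eq:A}. If $\|x\|<\nu$, then by \eqref{eq:B} the map $\ell$ is strongly monotone with constant $\mu(1-\omega(0,\|x\|))>0$. By Lemma~\ref{le:mon}, $\ell+T$ has a zero, and strong monotonicity makes it unique.

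In the second case we may assume $x\neq0$. Let $Z=B[0,\|x\|]$. By Lemma~\ref{le:mon}, $M=T+N_Z$ is maximal monotone, and its domain lies in $Z$. If $\ell$ is monotone, the same lemma shows that $\ell+M$ has a zero. If $\dim H<\infty$, Brouwer's theorem gives a fixed point of $y\mapsto(I+M)^{-1}(y-\ell(y))$ in $Z$, which is again a zero of $\ell+M$. By \eqref{eq:split}, there are $y\in Z$, $w\in G(y)$ and $c\ge0$ with $w+cy=-E(x,y)$, where $c=0$ unless $\|y\|=\|x\|$. If $\|y\|=\|x\|$, then $\langle w,y\rangle\ge0$ and Lemma~\ref{le:step} give
$$
0<\dist(0,G(y))\le\|w\|\le\|w+cy\|\le\mu\Lambda(x,y)\le\Phi(\|x\|)\dist(0,G(y)).
$$
This is impossible because $\|x\|<r$. Hence $c=0$ and $y$ is a Newton iterate of $x$.
\end{proof}

We now prove a converse of Lemma~\ref{le:step}. A curve in \eqref{eq:Lambda} prescribes a derivative only along one ray. It must be extended to the derivative of a map that obeys the majorant on every ray. To produce a cycle, this map must also be symmetric.

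\begin{lemma}\label{le:real}
Assume {\bf h2}. Let $u,v$ be unit vectors, $0<t<R$, $\tau>0$ and $0<c<\Lambda(tu,\tau v)$. Let $U$ be the orthogonal reflection in $(u-v)^\perp$, which exchanges $u$ and $v$, with $U=I$ if $u=v$. Then there is a $C^1$ map $Q:H\to H$ with $Q(0)=0$, $Q'(0)=0$ and $Q\circ U=U\circ Q$, such that $[s\mapsto Q'(s\zeta)]\le1$ for every unit vector $\zeta$, and
\begin{equation}\label{eq:real}
Q(su)+Q'(su)(\tau v-su)=cu\qquad\text{for all } s\ge t.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: a regular curve.} Let $V=\operatorname{span}\{u,v\}$. Choose $p_0$ with $[p_0]\le1$ and $J_{p_0}(tu,\tau v)>c$. Orthogonal projection onto $V$ preserves both properties, so we take $p_0$ with values in $V$. For $\delta\in(0,1)$, let $\varrho\ge0$ be a $C^1$ function on $\mathbb R$ with support in $[1-\delta,1]$ and integral $1$. For $s\ge0$ put
$$
p_1(s):=p_0(\min\{s,(1-\delta)t\}),\qquad p(s):=\int_0^1p_1(\xi s)\varrho(\xi)\,d\xi .
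$$
Then $[p_1]\le1$ by {\bf h1}, and $[p]\le1$ by {\bf h2}. Writing $p(s)=s^{-1}\int_0^\infty p_1(\xi)\varrho(\xi/s)\,d\xi$, we see that $p$ is $C^1$ on $(0,\infty)$, with
$$
sp'(s)=-\int_0^1p_1(\xi s)\big(\varrho(\xi)+\xi\varrho'(\xi)\big)\,d\xi .
$$
So $sp'(s)$ extends to a curve, and $[sp']<\infty$ by {\bf h2}. As $\delta\to0$, $p\to p_0$ uniformly on $[0,t]$. Fix $\delta$ such that $J:=J_p(tu,\tau v)>c$. The curve $p$ is constant on $[t,\infty)$. The formula for $J_p(su,\tau v)$ makes sense for all $s>0$, and \eqref{eq:Jdiff} gives
\begin{equation}\label{eq:Jconst}
J_p(su,\tau v)=J,\qquad s\ge t .
\end{equation}

\emph{Step 2: a radial map.} Put $\alpha(s)=\langle p(s),u\rangle$ and $\bar\alpha(s)=\int_0^1\alpha(\xi s)\,d\xi$. Then $[\alpha]\le1$, $[\bar\alpha]\le1$ by {\bf h2}, and $s\bar\alpha'=\alpha-\bar\alpha$. The map $Q_0(z):=\bar\alpha(\|z\|)z$ commutes with $U$. For $\|\zeta\|=1$ and $s>0$,
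$$
Q_0'(s\zeta)=M_\zeta(s):=\alpha(s)\,\zeta\otimes\zeta+\bar\alpha(s)(I-\zeta\otimes\zeta).
$$
Thus $Q_0$ is $C^1$ on $H$, with $Q_0'(0)=0$. Since $\zeta\otimes\zeta$ is an orthogonal projection and $\|\zeta\otimes\zeta-u\otimes u\|\le2\|\zeta-u\|$, we have
\begin{equation}\label{eq:M}
[M_\zeta]\le1,\qquad [M_\zeta-M_u]\le4\|\zeta-u\| .
\end{equation}
Also $Q_0(su)=\big(\int_0^s\alpha\big)u$. If $v=\pm u$, then $p=\alpha u$, and by \eqref{eq:Jconst} the map $Q=(c/J)Q_0$ has all the required properties. Assume from here on that $v\ne\pm u$.

\emph{Step 3: a correction of the transversal derivative.} Let $u^\perp$ be a unit vector of $V$ orthogonal to $u$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Put
$$
g(s):=\langle p(s),u^\perp\rangle u-\bar\alpha(s)u^\perp,\qquad
S(s):=M_u(s)+g(s)\otimes u^\perp=u\otimes p(s)+\bar\alpha(s)\Pi .
$$
Then $[g]\le2$ and $C:=[sg']\le[sp']+2<\infty$. The operators $S(s)$ are block diagonal with respect to $V\oplus V^\perp$, so $[S]\le\max\{[p],[\bar\alpha]\}\le1$.

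Fix $\varepsilon\in(0,\|u-v\|/2)$ with $c\,(1+(8+C)\varepsilon)\le J$. For $\eta>0$ define
$$
\chi(z):=\max\Big\{0,1-\frac{\|z-u\|^2}{\varepsilon^2}\Big\}^2,\qquad
\varphi(z):=\eta\,\chi(z)\arctan\frac{\langle z,u^\perp\rangle}{\eta},\qquad
\psi(z):=\|z\|\,\varphi\Big(\frac z{\|z\|}\Big),
$$
with $\psi(0)=0$. The function $\psi$ is positively homogeneous, and $C^1$ away from $0$. For $\|\zeta\|=1$,
$$
\nabla\psi(\zeta)=\varphi(\zeta)\zeta+(I-\zeta\otimes\zeta)\Big(\lambda(\zeta)u^\perp+\eta\arctan\frac{\langle\zeta,u^\perp\rangle}{\eta}\,\nabla\chi(\zeta)\Big),
$$
where $\lambda(\zeta):=\chi(\zeta)/(1+\langle\zeta,u^\perp\rangle^2/\eta^2)\in[0,1]$. In particular $\psi(u)=0$ and $\nabla\psi(u)=u^\perp$, while $\psi(\zeta)$ and $\nabla\psi(\zeta)$ vanish if $\|\zeta-u\|\ge\varepsilon$. If $\|\zeta-u\|<\varepsilon$, then $|\langle\zeta,u^\perp\rangle|<\varepsilon$. As $\nabla\chi$ is bounded, we can fix $\eta$ so small that
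\begin{equation}\label{eq:psi}
|\psi(\zeta)|\le\varepsilon,\qquad\|\nabla\psi(\zeta)-\lambda(\zeta)u^\perp\|\le2\varepsilon\qquad\text{whenever }\|\zeta\|=1 .
\end{equation}
Let $Q_1(z):=\psi(z)g(\|z\|)$. Then $Q_1(z)=o(\|z\|)$, and for $s>0$
\begin{equation}\label{eq:Q1}
Q_1'(s\zeta)=g(s)\otimes\nabla\psi(\zeta)+\psi(\zeta)\,sg'(s)\otimes\zeta .
\end{equation}
This tends to $0$ with $s$, uniformly in $\zeta$. So $Q_1$ is $C^1$ on $H$, with $Q_1'(0)=0$.

\emph{Step 4: symmetrization.} The map $\tilde Q:=Q_0+Q_1+U\circ Q_1\circ U$ commutes with $U$. We claim that
\begin{equation}\label{eq:claim}
[s\mapsto\tilde Q'(s\zeta)]\le1+(8+C)\varepsilon,\qquad\|\zeta\|=1 .
\end{equation}
Suppose first that $\|\zeta-u\|<\varepsilon$. Then $\|U\zeta-u\|=\|\zeta-v\|>\varepsilon$, so the third term of $\tilde Q$ and its derivative vanish on the ray through $\zeta$. With $\lambda=\lambda(\zeta)$, formula \eqref{eq:Q1} gives
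$$
\tilde Q'(s\zeta)=\big((1-\lambda)M_u+\lambda S\big)(s)+(M_\zeta-M_u)(s)+g(s)\otimes\big(\nabla\psi(\zeta)-\lambda u^\perp\big)+\psi(\zeta)\,sg'(s)\otimes\zeta .
$$
By \eqref{eq:M} and \eqref{eq:psi}, the four terms have seminorms at most $1$, $4\varepsilon$, $4\varepsilon$ and $C\varepsilon$. The case $\|\zeta-v\|<\varepsilon$ follows by conjugation with $U$. For all other $\zeta$ we have $\tilde Q'(s\zeta)=M_\zeta(s)$. This proves \eqref{eq:claim}.

Finally, $\tilde Q(su)=\big(\int_0^s\alpha\big)u$ and $\tilde Q'(su)=S(s)$. Since $\tau v-su\in V$, it follows that
$$\tilde Q(su)+\tilde Q'(su)(\tau v-su)=J_p(su,\tau v)\,u.$$
By \eqref{eq:Jconst}, \eqref{eq:claim} and the choice of $\varepsilon$, the map $Q:=(c/J)\tilde Q$ has the required properties.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}
\begin{proof}
The inequalities between the radii are in Proposition~\ref{pr:radii}, and (iii) is Lemma~\ref{le:exist}.

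(i) Let $x\in D$ with $0<\|x\|<r$, and let $y$ be a Newton iterate of $x$. Then $y\in\dom T\subset D$. If $\|y\|\ge\|x\|$, then \eqref{eq:step} gives $\Phi(\|x\|)\ge1$, contrary to $\|x\|<r$. Hence $\|y\|<\|x\|$.

Now let $\{x_k\}$ be a Newton sequence starting in $D\cap B(0,r)$, and put $s_k=\|x_k\|$. If some $x_k$ is $0$, so are all later terms. Otherwise $s_k$ decreases strictly to a limit $\bar s$. Put $q=\Phi(s_0)<1$, $d_k=\dist(0,G(x_{k+1}))/\mu$ and $x_k'=(s_{k+1}/s_k)x_k\in D$. The pair $(x_k',x_{k+1})$ is admissible in the definition of $\Phi(s_0)$. So \eqref{eq:step} and \eqref{eq:L3} give
$$
d_k\le\Lambda(x_k,x_{k+1})\le\Lambda(x_k',x_{k+1})+3s_0\,\omega(s_{k+1},s_k)\le q\,d_k+3s_0\,\omega(s_{k+1},s_k).
$$
Since $d_k\ge\bar s$, letting $k\to\infty$ yields $(1-q)\bar s\le3s_0\,\omega(\bar s,\bar s)=0$. Thus $x_k\to0$. Any solution of \eqref{eq:ge} lies in $D$ and generates a constant Newton sequence, which proves uniqueness in $B(0,r)$.

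(ii) For $0<\|x\|<\nu$, inequalities \eqref{eq:step} and \eqref{eq:L1} give $\|y\|\le e(\|x\|)+\omega(0,\|x\|)\|y\|$, that is, $\|y\|\le n(\|x\|)$. For $x=0$ we have $y=0$. By Proposition~\ref{pr:radii}, $n(t)=o(t)$, and clearly $n(t)=O(t^2)$ if $\omega(s,t)=O(t)$. If $n(\|x_0\|)<r$, then $x_1\in D\cap B(0,r)$ and (i) applies.

(iv) Since $\Phi(t)>1$, there are $x=su\in D$, $y=\tau v$ and $w\in G(y)$ with $\|u\|=\|v\|=1$, $0<s\le\min\{t,\tau\}$ and $0<\|w\|<\mu\Lambda(x,y)$. Apply Lemma~\ref{le:real} with $s$ in place of $t$ and $c=\|w\|/\mu$. Take an orthogonal operator $W$ with $Wu=w/\|w\|$, and set
$$\tilde F(z):=F(0)+F'(0)z-\mu WQ(z).$$
This map satisfies \eqref{eq:B} and has the same value and derivative at $0$ as $F$. By \eqref{eq:real},
$$\tilde F(x)+\tilde F'(x)(y-x)+T(y)=G(y)-w\ni0 .$$

(v) We first find unit vectors $u,v$ and numbers $s,\tau$ such that
$$
0<s\le\min\{t,\tau\},\qquad \tau u,\ \tau v\in D,\qquad \Lambda(su,\tau v)>\tau .
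$$
If $\Psi(t)>1$, they exist with $s=\tau$ by definition. In the other case, let $u=v$ be the direction of the half-line and let $s=t$. As $D$ is closed and convex, it contains $\tau u$ for all $\tau\ge0$. By {\bf h1} and {\bf h2}, the curve $\omega(0,\cdot)u$ has seminorm at most $1$. Hence $\Lambda(tu,\tau u)\ge(\tau-t)\,\omega(0,t)>\tau$ for large $\tau$.

Apply Lemma~\ref{le:real} with $s$ in place of $t$ and $c=\tau$, and set $\tilde F(z):=\mu(z-UQ(z))$. This map satisfies \eqref{eq:B}, $\tilde F(0)=0$ and $\tilde F'(0)=\mu I$. By \eqref{eq:real},
$$
\tilde F(\xi u)+\tilde F'(\xi u)(\tau v-\xi u)=\mu(\tau v-\tau Uu)=0,\qquad \xi\ge s .
$$
Since $\tilde F$ commutes with $U$, the same holds with $u$ and $v$ exchanged. The normal cone at each point of $D$ contains $0$, so
$$su,\ \tau v,\ \tau u,\ \tau v,\ \tau u,\ \ldots$$
is a Newton sequence for $\tilde F+N_D$. It does not converge to $0$. If $t<\nu$, we are in the case $s=\tau$. Then $u\ne v$, because $\Lambda(su,su)\le s\,\omega(0,s)<s$ by \eqref{eq:Lambda}. So the sequence has period two.
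\end{proof}

\section{Some special cases}\label{sec:special}
We now evaluate the radii for the majorants used in the earlier papers.

\subsection{Under the classical majorant condition}
Let $f:[0,R)\to\mathbb R$ be $C^2$, with $f(0)=0$, $f'(0)=-1$ and $f'$ convex and strictly increasing. Then $f''$ is positive and nondecreasing on $(0,R)$, so $\omega(s,t)=f'(t)-f'(s)$ satisfies {\bf h1} and {\bf h2}. Put
$$
A(s,\theta):=s\int_0^1\sqrt{1-2\xi\cos\theta+\xi^2}\;f''(\xi s)\,d\xi,\qquad 0<s<R,\quad0\le\theta\le\pi .
$$
This function is continuous and strictly increasing in each variable. When $D$ meets the sphere of radius $s$ about $x^*$, let $\theta(s)$ be the supremum of the angles between $x-x^*$ and $y-x^*$, for $x,y$ in the intersection.

\begin{theorem}\label{th:f}
Let $T$, $D$, $F$ and $x^*$ be as in Theorem~\ref{th:main}, with $\omega$ as above and $\langle F'(x^*)h,h\rangle\ge\mu\|h\|^2$ for all $h$. Then
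\begin{equation}\label{eq:rhoD}
\rho_D=\sup\Big\{t\in(0,\nu):\ \sup_{0<s\le t}A(s,\theta(s))<1\Big\},
\end{equation}
where $s$ runs over the values for which $\theta(s)$ is defined. The Newton sequence is uniquely defined and converges quadratically to $x^*$ for every $x_0\in D\cap B(x^*,\rho_D)$, and for every $x_0\in B(x^*,\nu)$ with $n(\|x_0-x^*\|)<\rho_D$. Moreover:
\begin{itemize}
\item[(a)] If $\dim H<\infty$ and $\rho<R$, then $\rho_D=\rho$ when $D$ contains a segment of length $2\rho$ with midpoint $x^*$, and $\rho_D>\rho$ otherwise.
\item[(b)] If $D-x^*$ is a nonzero cone, so that $\theta(s)\equiv\theta$, then $\rho_D=\sup\{t\in(0,\nu):A(t,\theta)<1\}$. This radius is optimal with no exception: the conclusion of Theorem~\ref{th:main}(v) holds for every $t\in(\rho_D,R)$.
\end{itemize}
\end{theorem}
\begin{proof}
If the unit vectors $u,v$ form the angle $\theta$, Proposition~\ref{pr:Lambda} gives $\Lambda(su,sv)=sA(s,\theta)$. Hence the inner supremum in \eqref{eq:rhoD} is $\Psi(t)$. The convergence statements follow from Theorem~\ref{th:main}(i)--(iii), since $\rho_D\le\min\{r,\nu\}$.

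(a) Integration by parts gives $A(s,\pi)=\omega(0,s)+e(s)/s$. So $\rho<R$ implies $A(\rho,\pi)=1$ and $\rho<\nu$. If the segment exists, then $\theta(\rho)=\pi$, so $\Psi(\rho)=1$ and $\rho_D=\rho$. If it does not, then by compactness there are $\theta_0<\pi$ and $\delta>0$ such that $\theta(s)\le\theta_0$ whenever $|s-\rho|\le\delta$ and $\theta(s)$ is defined. After decreasing $\delta$, we have $0<\rho-\delta<\rho+\delta<\nu$ and
$$\Psi(\rho+\delta)\le\max\{A(\rho-\delta,\pi),\,A(\rho+\delta,\theta_0)\}<1 .$$

(b) Here $\Psi=A(\cdot,\theta)$ and $\omega(0,\cdot)$ are strictly increasing, so one of them exceeds $1$ at each $t\in(\rho_D,R)$. Since $D$ contains a half-line, Theorem~\ref{th:main}(v) applies.
\end{proof}

\begin{remark}
By (a), in finite dimensions the radius $\rho<R$ of \cite{Silva} is strictly improved whenever $x^*$ is an extreme point of $D$. The gain extends to starting points outside $D$, because $n$ is continuous and $n(\rho)=\rho$.

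For the Lipschitz majorant $f(t)=Kt^2/2-t$ with $R\ge1/K$, we have $\rho=2/(3K)$. If $\theta(s)\le\pi/2$ for all $s$, as at a vertex of a box or the apex of a self-dual cone, then
\begin{equation}\label{eq:orthant}
\rho_D\ge\frac{2}{\big(\sqrt2+\ln(1+\sqrt2)\big)K}\approx\frac{0.871}{K}.
\end{equation}
If $\theta(s)\le\pi/3$ for all $s$, as at a vertex of the standard simplex, then $A(s,\theta(s))\le\omega(0,s)$, and $\rho_D=\nu$ for every $f$. This gives $1/K$ for the Lipschitz majorant. For Smale's majorant $f(t)=t/(1-\gamma t)-2t$ with $R=1/\gamma$, it gives $(1-1/\sqrt2)/\gamma\approx0.293/\gamma$ in place of $(5-\sqrt{17})/(4\gamma)\approx0.219/\gamma$.
\end{remark}

\begin{remark}
Two examples, both with $x^*=0$, $\mu=1$, $R=\infty$ and the Lipschitz majorant, show what Theorem~\ref{th:main} adds to Theorem~\ref{th:f}.

First, the ratio $r/\rho$ has no upper bound. Let $H=\mathbb R$, $T=N_{[0,b]}$, $F'(0)=1$ and $F(0)=a\ge Kb^2/2$. For $0<x\le y\le b$ we have $\Lambda(x,y)\le Ky^2/2$ and $\dist(0,G(y))=a+y$. So $\Phi\le a/(a+b)$ and $r=\infty$.

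Second, strong regularity is not needed. Let $T=N_{\mathbb R^2_+}$, $F(0)=0$, and let all four entries of $F'(0)$ equal $1$. For $w\in G(y)$ we have $\langle w,y\rangle=(y_1+y_2)^2\ge\|y\|^2$. Hence Newton sequences exist and converge quadratically from all feasible points within the radius \eqref{eq:orthant}. But $F'(0)$ is singular, and $G^{-1}(\varepsilon,\varepsilon)$ contains the segment from $(\varepsilon,0)$ to $(0,\varepsilon)$ for every $\varepsilon>0$. So neither \cite{Silva} nor \cite{FS} applies.
\end{remark}

\subsection{Under Lipschitz and center-Lipschitz conditions}
A majorant of two variables can use both conditions in the linearization error. This gives a gain for every $T$, including $T=0$.

\begin{theorem}\label{th:center}
Let $T$ be maximal monotone, $F:B(x^*,R)\to H$ continuously differentiable, $0\in F(x^*)+T(x^*)$, and $\langle F'(x^*)h,h\rangle\ge\mu\|h\|^2$ for all $h$, where $\mu>0$. Suppose that $0<L_0\le L$ and that, on $B(x^*,R)$,
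$$
\|F'(x)-F'(y)\|\le\mu L\|x-y\|,\qquad\|F'(x)-F'(x^*)\|\le\mu L_0\|x-x^*\| .
$$
Put
$$\rho_*:=\frac{2(L+L_0)}{L_0(5L+L_0)}.$$
If $\|x_0-x^*\|<\min\{R,\rho_*\}$, then the Newton sequence is uniquely defined, converges to $x^*$, and satisfies
$$
\|x_{k+1}-x^*\|\le\frac{L_0(3L-L_0)}{2(L+L_0)}\,\frac{\|x_k-x^*\|^2}{1-L_0\|x_k-x^*\|},\qquad k=0,1,\ldots.
$$
For each pair $(L_0,L)$, the number $\rho_*$ cannot be increased.
\end{theorem}
\begin{proof}
Condition \eqref{eq:B} holds with the majorant $\omega(s,t)=\min\{L(t-s),L_0(t+s)\}$. We have $\omega(0,t)=L_0t$. The two terms of the minimum agree at $s=t(L-L_0)/(L+L_0)$, so
$$
e(t)=\Big(\frac L2-\frac{(L-L_0)^2}{2(L+L_0)}\Big)t^2=\frac{L_0(3L-L_0)}{2(L+L_0)}\,t^2 .
$$
The positive root of $e(t)=t(1-L_0t)$ is $\rho_*$. Hence $\rho=\min\{R,\rho_*\}$, and Theorem~\ref{th:main}(i)--(iii) gives the convergence and the estimate.

For optimality take $H=\mathbb R$, $T=0$, $x^*=0$, $\mu=1$, $R=\infty$ and
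$$
F(x)=x+\int_0^x\alpha(|s|)\,ds,\qquad \alpha(s)=\min\big\{L_0s,\ L\max\{\rho_*-s,0\}-L_0\rho_*\big\}.
$$
On $[0,\infty)$ the function $\alpha$ is $L$-Lipschitz and $|\alpha(s)|\le L_0s$, so the hypotheses hold. Moreover $F'(\rho_*)=1-L_0\rho_*$, and $F'(s)-F'(\rho_*)=\omega(s,\rho_*)$ for $0\le s\le\rho_*$. The Newton iterate of $\rho_*$ is therefore $-n(\rho_*)=-\rho_*$. As $F$ is odd, the method cycles.
\end{proof}

\begin{remark}
Since $(L+L_0)(2L_0+L)-L_0(5L+L_0)=(L-L_0)^2$, the radius $\rho_*$ exceeds the radius $2/(2L_0+L)$ of \cite{Argyros} whenever $L_0<L$. It always exceeds the radius $2/(5L_0)$ that follows from the center condition alone; see \cite{WangLi}. For $L=3L_0$, both earlier radii equal $2/(5L_0)$, while $\rho_*=1/(2L_0)$. As $\rho_*<1/L_0$, one may take $R\le1/L_0$. The constant $L$ is then needed only on a restricted domain, as in \cite{AG}.
\end{remark}

\end{document}
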